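\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cO}{\mathcal O}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\bA}{\mathbf A}
\newcommand{\one}{\mathbf 1}
\newcommand{\pol}{\mathsf p}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\Var}{\mathrm{Var}}
\numberwithin{equation}{section}

\title{Minimax Optimal Policy Optimization in Linear Markov Decision Processes with Adaptive and Arbitrary Rewards}
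\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Zhong and Zhang studied policy optimization in linear Markov decision processes (MDPs) whose rewards are arbitrary bounded functions, chosen by an adversary who sees all past trajectories and revealed after each episode. They conjectured that the optimal regret is $d\sqrt{H^3K}$, where $d$ is the dimension, $H$ the horizon and $K$ the number of episodes. Later $\sqrt K$ bounds assume linear rewards. The distinction matters: an adaptive adversary with arbitrary rewards can make every stored transition misleading, and we show that it forces linear regret on their algorithm \texttt{OPPO+}. Nevertheless, the conjectured rate is attainable. We give a polynomial-time policy optimization algorithm whose regret against such an adversary is
\[
\tilde\cO\Big(\sqrt{d\min\{d,\log|\cA|\}H^3K}+H\sqrt{K\log|\cA|}\Big)
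\]
with high probability, up to an additive term polynomial in $d$, $H$ and $\log K$. Here $\cA$ is the action set, and both displayed terms are necessary. The main ingredients are a temporal-difference critic that needs only a few fresh episodes yet obeys a law of total variance, and a ladder of step sizes whose cost is paid in advance through the rewards.
\end{abstract}

\section{Introduction}

Policy optimization methods can tolerate rewards that change adversarially. Cai et al.\ \cite{cai} proved this for linear mixture MDPs, and Zhong and Zhang \cite{zz} took up the question for linear MDPs \cite{jin}. Their model is notably general. Only the transitions are linear. The reward of each episode is any function with values in $[0,1]$, and it may depend on all earlier trajectories. Such rewards arise when a discriminator or reward model is repeatedly fitted to the learner's own experience. Zhong and Zhang stated a $\tilde\cO(d^{3/4}H^2K^{3/4})$ regret bound and conjectured that the lower bound $\Omega(d\sqrt{H^3K})$ of \cite{zhou} is tight.

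Regret of order $\sqrt K$ has since been obtained for \emph{linear} rewards \cite{sherman,cassel}, with suboptimal dependence on $d$ and $H$. These analyses reuse old transitions, and justify doing so by covering the class of possible value functions. For rewards that are both adaptive and arbitrary, no such cover exists. Our contributions are as follows.

\begin{itemize}
\item We show that the obstruction is real. Already for $d=H=|\cA|=2$, an adaptive adversary forces linear regret on \texttt{OPPO+} (Proposition~\ref{prop:fail}). The theorem of \cite{zz} therefore needs an oblivious adversary or another restriction. We know of no earlier sublinear bound that is valid in their full model.
\item We determine the minimax regret of that model for large $K$, up to logarithmic factors, and attain it in polynomial time (Theorem~\ref{thm:main} and Proposition~\ref{prop:lower}). This proves the conjecture, apart from an unavoidable term $H\sqrt{K\log|\cA|}$ that exceeds $d\sqrt{H^3K}$ only if $\log|\cA|>d^2H$.
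\item The leading term improves on the bounds in Table~\ref{tab} even when the rewards are linear.
\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{|c|c|c|c|c|}
\hline
 & Rewards & Feedback & Arb.\ + Adapt. & Leading term of regret\\ \hline
\cite{zz} & arbitrary & full & no & $d^{3/4}H^2K^{3/4}$\\ \hline
\cite{sherman} & linear & full & no & $\sqrt{d^4H^7K}$\\ \hline
\cite{cassel} & linear & full & no & $\sqrt{d^3H^4K}+\sqrt{dH^5K}$\\ \hline
\cite{levy} & linear & bandit & no & $(d^{3/2}H^{11/4}+d^{7/4}H^{9/4})\sqrt K$\\ \hline
This work & arbitrary & full & yes & $\sqrt{dH^3K}$\\ \hline
\end{tabular}
\caption{Policy optimization in adversarial linear MDPs. The fourth column records whether the guarantee covers rewards that are simultaneously arbitrary and adaptive. Logarithms, including $\log|\cA|$, are omitted. The $d\sqrt{H^3K}$ lower bound has $\log|\cA|=\Theta(d)$.}
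\label{tab}
\end{table}

\subsection{Challenges and Our Novelties}

\paragraph{Challenge 1: Old Samples Cannot Be Trusted.}
The adversary can alter the reward at every state seen so far without changing the value of any policy. We therefore evaluate each reward on \emph{later} episodes. Every episode spent waiting delays the update, so the optimal rate permits only about one sample per feature direction. A Monte Carlo critic then has variance $H^2$ at each step, which costs a factor $\sqrt H$.

\paragraph{Novelty 1: A Short-Delay Critic with Small Total Variance.}
Old samples still describe the joint law of the \emph{features} under a slowly changing policy. We use them only to precondition a temporal-difference iteration that runs on fresh episodes. A constant number of stages makes the bias negligible. An energy identity bounds the variance of the estimated advantages, summed over all $H$ steps, by essentially $\cO(H^2)$ (Lemma~\ref{lem:short}).

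\paragraph{Challenge 2: Rare Directions.}
A direction visited once in $n$ episodes has delay $n$ and needs a step size $n$ times smaller. This multiplies the initialization cost of exponential weights by $n$. The adversary influences which directions are rare.

\paragraph{Novelty 2: A Ladder of Step Sizes.}
Each state runs a chain of learners, called nodes, with step sizes $\eta/2,\eta/4,\dots$. A direction that is too rare for a node receives a bonus until the cost of the next node has been paid. Since the learner seldom visits that direction, the bonus is cheap for the learner (Lemma~\ref{lem:cover}). Slow nodes must also be harmless to comparators that never received this payment. Each node therefore withholds part of its record gain, and this reserve absorbs its estimation noise (Lemma~\ref{lem:local}).

\subsection{Related Works}

\paragraph{Policy Optimization Algorithms.}
The closest full-information results are \cite{zz,sherman,cassel}. Under bandit feedback with linear losses, efficient $\sqrt K$ regret was obtained in \cite{liu,kulkarni,levy}. The idea of evaluating a policy on future episodes and treating the result as delayed feedback is due to Kulkarni et al.\ \cite{kulkarni}, who consider oblivious linear losses and also use logarithmically many feature regions. Our variance bonus is a delayed form of the stability-matching bonus of Schlisselberg et al.\ \cite{schl}, which descends from \cite{luo}.

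Several other components have precedents: optimistic termination \cite{rmax,cassel}, iterative outlier removal \cite{dv}, matrix gains in temporal-difference learning \cite{zap}, negative regret against rarely visited pairs \cite{lee}, small regret to one distinguished expert \cite{evendar}, and locking in part of a running maximum \cite{dawid}.

\paragraph{RL with Linear Function Approximation.}
For fixed rewards, value-based algorithms attain $\tilde\cO(d\sqrt{H^3K})$ in linear MDPs \cite{agarwal,he23}. The same rate is known for adversarial linear mixture MDPs \cite{he22}. There the transition kernel has finitely many unknown parameters and can be learned independently of the rewards. In a linear MDP it cannot.

\section{Preliminaries}

\paragraph{Notations.}
Let $[n]=\{1,\dots,n\}$ and $\|z\|_\Omega^2=z^\top\Omega z$. The map $\mathrm{clip}_{[a,b]}$ is the projection onto $[a,b]$. The notation $\cO(\cdot)$ hides absolute constants only. All functions are assumed jointly measurable.

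\paragraph{Episodic Adversarial MDPs.}
There are a state space $\mathcal S$, a finite action set $\cA$ with $|\cA|\ge2$, a fixed initial state $x_1$, and unknown kernels $\mathcal P_h$, $h\in[H]$. Write $(\PP_hV)(x,a)=\int V\,d\mathcal P_h(\cdot\mid x,a)$. Episode $k$ has rewards $r_h^k:\mathcal S\times\cA\to[0,1]$, and a Markov policy $\pi$ has value $V^{\pi,k}=\E_\pi\sum_hr_h^k(x_h,a_h)$.

\paragraph{Interaction Process and Learning Objective.}
The adversary chooses $r^k$ knowing the MDP and everything that happened before episode $k$. The learner plays $\pi^k$ and then observes the functions $r^k_h$. Let $\cF_k$ be the history up to the end of episode $k$. The regret is
\[
\Reg(K)=\max_\pi\sum_{k=1}^K\big(V^{\pi,k}-V^{\pi^k,k}\big).
\]
The maximizer $\pi^*$ can be taken deterministic. It depends on the whole history.

\paragraph{Linear MDPs.}
We make no structural assumption on the rewards.
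\begin{definition}[Linear MDP]\label{def}
There are a known map $\phi:\mathcal S\times\cA\to\mathbb R^d$ with $\|\phi\|_2\le1$ and unknown vectors $\mu_h$ of signed measures such that $\mathcal P_h(\cdot\mid x,a)=\phi(x,a)^\top\mu_h$ and $\|\int f\,d\mu_h\|_2\le\sqrt d\,\|f\|_\infty$ for all bounded $f$.
\end{definition}

\section{Algorithm}

Fix $\delta\in(0,1)$, and let $\iota=10\log(K/\delta)$ and $\ell=\iota+\log|\cA|$. The parameters are
\begin{gather*}
\eta=\sqrt{d\ell/(HK)},\qquad \eta_m=2^{-m}\eta,\qquad T_m=4\ell/\eta_m,\qquad M=\lceil0.42\log_2K\rceil,\qquad J=100,\\
L=\lceil K^{0.01}\rceil,\quad R_m=L2^{m/2},\quad N=\lceil K^{0.47}\rceil,\quad \kappa=K^{-0.015},\quad \varepsilon=K^{-0.09},\quad \lambda=K^{-4}.
\end{gather*}
A \emph{batch} consists of $\lceil K^{0.7}\rceil$ consecutive episodes, and an \emph{epoch} of $\lceil K^{0.1}\rceil$ consecutive batches. The last of each may be shorter.

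The algorithm starts with $N$ preliminary episodes, numbered $1-N,\dots,0$, whose rewards it ignores. We analyze $K$ further episodes. For a total of exactly $K$ episodes, regard the last $N$ as fictitious with zero reward, and add $HN$ to the bound.

\begin{algorithm}[h]
\caption{\texttt{LADDER}}\label{alg}
\begin{algorithmic}[1]
\STATE Set all scores to zero and $\Omega^1_{h,m}=I$. Play the preliminary episodes with $\pi^1$.
\FOR{$k=1,\dots,K$}
\STATE Run the coverage test, and compute the bonuses $b^{\mathrm{dir},k}$ and $b^{\mathrm{var},k}$.
\STATE Play $\pi^k$, observe $r^k$, and pass the trajectory to all running short critics.
\STATE If $k\le K-N$, start the short critic $(k,m)$ for every $m\in[M]$.
\STATE If $k$ ends an epoch, run the long critic for every episode of the epoch.
\STATE Add the estimates just completed to the scores, and define $\pi^{k+1}$ by \eqref{eq:update}.
\ENDFOR
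\end{algorithmic}
\end{algorithm}

\paragraph{Policy Improvement.}
For each step $h$ and state $x$, which we often suppress, there are nodes $m\in[M+1]$. Node $m$ holds a distribution $p_m^k$ on $\{0\}\cup\cA$. To act, start at node $M+1$. At node $m$, draw from $p^k_m$. If the draw is $a\in\cA$, play $a$ and record the \emph{lifted action} $u=(m,a)$, of level $m$. If the draw is $0$, move to node $m-1$. Below node $1$, play a fixed action and record $u=\bot$, of level $0$.

Let $\pi^k$ be the law of $u$, and $\pi^k_{\le m}$ its law when started at node $m$. The latter is $\pi^k$ conditioned on the level being at most $m$. Lifted actions inherit features and rewards, and trajectories $\tau=(x_h,u_h)_h$ record them. We write $\phi_h=\phi(x_h,u_h)$. The symbol $\E_k$ denotes expectation over an independent trajectory of $\pi^k$, and $\hat\E_k$ the average over the observed trajectories $\tau^{k-N},\dots,\tau^{k-1}$.

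For episode $j$, node $m$ receives a vector $\hat g^j_m$ with $\hat g^j_m(0)=0$. It arrives at the end of episode $t_m(j)$. The node sets
\begin{equation}\label{eq:update}
\begin{gathered}
S^k_m(a)=\sum_{j:\,t_m(j)<k}\hat g_m^j(a),\qquad G_m^k=\log\Big(\frac1{|\cA|}\sum_ae^{\eta_mS^k_m(a)}\Big),\qquad F^k_m=\min\Big\{\iota,\ \frac12\max_{1\le t\le k}G^t_m\Big\},\\
\frac{p^k_m(a)}{p^k_m(0)}=\frac1{|\cA|}\exp\big(\eta_mS_m^k(a)-F^k_m-\iota\big).
\end{gathered}
\end{equation}
This is exponential weights with a prior concentrated on $0$ and a reserve $F^k_m$.

\paragraph{Coverage Test.}
For $\Omega\succeq0$, let $[\Omega]$ round each entry to the nearest multiple of $1/d$, and let $\cZ(\Omega)=\{z:\|z\|_2\le1,\ z^\top[\Omega]z\le3\}$. For $\|z\|_2\le1$,
\begin{equation}\label{eq:round}
\|z\|_\Omega^2\le2\ \Longrightarrow\ z\in\cZ(\Omega)\ \Longrightarrow\ \|z\|^2_\Omega\le4.
\end{equation}
In episode $k$ and at step $h$, call $v$ an \emph{$n$-deficient direction} of $\Omega$ if
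\[
v^\top\Omega^{-1}v=1\qquad\text{and}\qquad\hat\E_k\big[(v^\top\phi_h)^2\one\{\phi_h\in\cZ(\Omega)\}\big]+\lambda\|v\|_2^2<1/n.
\]
Let $\cZ^k_{h,m}=\cZ(\Omega^k_{h,m})$. The pair $(h,m)\in[H]\times[M]$ \emph{fails} if $\Omega^k_{h,m}$ has a $2^m$-deficient direction.
\begin{itemize}
\item If $(h,m)$ does not fail, put $\cC^k_{h,m}=\cZ^k_{h,m}$. If it fails, start from $\Omega=I$, add $vv^\top$ to $\Omega$ as long as $\Omega$ has an $L2^m$-deficient direction $v$, and put $\cC^k_{h,m}=\cZ(\Omega)$.
\item If no pair fails, put $\omega_k=1$. Otherwise put $\omega_k=L$, select one failing pair $(h,m)$ with the smallest $m$ and a $2^m$-deficient direction $v$ of $\Omega^k_{h,m}$, and set
\[
\Omega^{k+1}_{h,m}=\Omega^k_{h,m}+vv^\top/T_{m+1},\qquad b^{\mathrm{dir},k}_h(z)=(v^\top z)^2\one\{z\in\cZ^k_{h,m}\}\in[0,4].
\]
All other matrices are unchanged, and all other direction bonuses are zero.
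\end{itemize}
Finally, let $\Lambda^k_h=I+\sum_t\phi^t_h(\phi^t_h)^\top$, summed over the episodes $t<k$ in the batch of $k$, and let $\cK_h^k=\cZ(K^{0.19}(\Lambda^k_h)^{-1})$.

\paragraph{Surrogate Values.}
Let $b_h^k=b_h^{\mathrm{dir},k}(\phi)+b_h^{\mathrm{var},k}$, where $b^{\mathrm{var},k}_h\in[0,1]$ is defined in \eqref{eq:bvar}. In episode $k$ and at step $h$, a pair $(x,u)$ with level $m$ and feature $\phi$ is
\begin{itemize}
\item \emph{retired} if $m=0$, or if $m\in[M]$ and $\phi\notin\cZ^k_{h,m}$. Then $(c^k_h,\gamma^k_h)=(0,0)$.
\item \emph{optimistic} if it is not retired and either $\phi\notin\cK^k_h$, or $m\in[M]$ and $\phi\notin\cC^k_{h,m}$. Then $(c^k_h,\gamma^k_h)=(6(H-h+1),0)$.
\item \emph{ordinary} otherwise. Then $(c^k_h,\gamma^k_h)=(r^k_h+b^k_h,1)$.
\end{itemize}
The critics estimate the $\cF_k$-measurable functions
\[
Q^k_h=c^k_h+\gamma_h^k\,\PP_hV^k_{h+1}\in[0,6(H-h+1)],\qquad V^k_h=\la\pi^k,Q^k_h\ra,\qquad V^k_{H+1}=0.
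\]
For a function $Q$ of lifted actions, let $\mathrm{gap}_m^j[Q](a)=Q(m,a)-\la\pi^j_{\le m-1},Q\ra$ and $\mathrm{gap}^j_m[Q](0)=0$. The target of node $m$ is $g_m^j=\mathrm{gap}_m^j[Q^j]$.

\paragraph{Policy Evaluation: The Short Critic.}
Fix $j\le K-N$ and $m\in[M]$. Put $n=\omega_j2^m$ and $\cC_h=\bigcup_{m'\le m}\cC^j_{h,m'}$. Along a trajectory let $\one_h=\one\{\phi_h\in\cC_h\}$ and $z_h=\one_h\phi_h$. For $w=(w_h)_h\in\mathbb R^{dH}$, define $Y_{H+1}=0$ and
\begin{equation}\label{eq:return}
\xi_h=\one_hY_{h+1}-z_h^\top w_h,\qquad Y_h=c_h^j+\gamma^j_h\,(Y_{h+1}-\xi_h),\qquad\psi(w;\tau)=(z_h\xi_h)_{h\in[H]}.
\end{equation}
Thus the return bootstraps at covered pairs and follows the trajectory elsewhere. We have $\psi(w;\tau)=\psi(0;\tau)-\bA(\tau)w$. The matrix $\bA(\tau)$ is block upper triangular, with diagonal blocks $z_hz_h^\top$ and, for $h<h'$, blocks
\begin{equation}\label{eq:blocks}
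-z_hz_{h'}^\top\prod_{h<i\le h'}\gamma^j_i\prod_{h<i<h'}(1-\one_i).
\end{equation}
Let $\hat\bA=\hat\E_j\bA(\tau)+\lambda I$, with diagonal blocks $\hat\Sigma_h\succ0$. Starting from $w^0=0$, compute for $s=0,\dots,J-1$
\begin{equation}\label{eq:td}
w^{s+1}=w^s+\hat\bA^{-1}\Big(\frac1n\sum_{t=j+sn+1}^{j+(s+1)n}\rho_t\,\psi(w^s;\tau^t)-\lambda w^s\Big),\qquad\rho_t=\prod_{h=1}^H\frac{\pi_h^j(u^t_h\mid x^t_h)}{\pi^t_h(u_h^t\mid x^t_h)}.
\end{equation}
For lifted actions of level at most $m$, put $\hat Q_h=\mathrm{clip}_{[-R_m,R_m]}(c^j_h+\gamma^j_h\phi^\top w_h^J)$. Deliver $\hat g^j_m=\mathrm{gap}^j_m[\hat Q]$ at time $t_m(j)=j+Jn<j+N$.

\paragraph{Policy Evaluation: The Long Critic.}
For episode $j$, let $\mathcal T$ consist of the episodes in later batches of the same epoch, and let $\bar\Lambda_h=I+\sum_{t\in\mathcal T}\phi^t_h(\phi_h^t)^\top$. Call $j$ \emph{resolved} if, for every $h$, the sum of $\phi^t_h(\phi_h^t)^\top$ over the batch of $j$ is $\preceq\bar\Lambda_h$. In that case compute, backward from $\tilde V_{H+1}=0$,
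\[
\tilde w_h=\bar\Lambda_h^{-1}\sum_{t\in\mathcal T}\phi_h^t\tilde V_{h+1}(x^t_{h+1}),\qquad\tilde Q_h=c^j_h+\gamma^j_h\,\mathrm{clip}_{[0,6(H-h)]}(\phi^\top\tilde w_h),\qquad\tilde V_h=\la\pi^j,\tilde Q_h\ra,
\]
and put $\hat g^j_{M+1}(a)=\mathrm{gap}^j_{M+1}[\tilde Q](a)-3\varepsilon$. If $j$ is unresolved, put $\hat g^j_{M+1}(a)=-7H$. The time $t_{M+1}(j)$ is the last episode of the epoch.

\paragraph{Variance Bonus.}
For $m\in[M]$ and $j\le K-N$, let
\begin{gather*}
q^j_m=1-p_m^j(0),\qquad\Delta^j_m(i)=\hat g_m^j(i)-\la p^j_m,\hat g^j_m\ra,\qquad\Gamma^j_m=\sum_ip^j_m(i)\Delta^j_m(i)^2,\\
\chi^j_m(a)=\Gamma^j_m+\Delta^j_m(a)^2,\qquad\chi^j_m(0)=\Gamma^j_m+\Delta^j_m(0)^2/q^j_m.
\end{gather*}
Let $i_m(u)$ be the draw at node $m$ on the way to $u$. Put $b^{\mathrm{var},k}=0$ for $k\le N$, and
\begin{equation}\label{eq:bvar}
b^{\mathrm{var},j+N}(u)=32J\iota\eta\,\omega_j^2\sum_{m\in[M]:\ m\ge\mathrm{level}(u)}\chi_m^j(i_m(u)).
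\end{equation}

\begin{theorem}[Regret]\label{thm:main}
There is an absolute constant $c$ such that the following hold for every linear MDP and every adaptive adversary.
\begin{enumerate}
\item[(a)] If $K\ge(2dH\ell)^c$, then Algorithm~\ref{alg} has $\Reg(K)\le\cO(\iota^2\sqrt{dH^3K\ell})$ with probability at least $1-\delta/2$.
\item[(b)] For every $K\ge2$, Algorithm~\ref{alg} with actions grouped as in \S\ref{app:group} satisfies, with probability at least $1-\delta$,
\[
\Reg(K)\le\cO\Big(\iota^{5/2}\sqrt{d\min\{d,\log|\cA|\}H^3K}+H\sqrt{K\log|\cA|}\Big)+(2dH\iota)^{\cO(1)}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See \S\ref{sec:proof}.
\end{proof}

The next two propositions are proved in \S\ref{app:lower}. The first is assembled from known lower bounds.

\begin{proposition}[Optimality]\label{prop:lower}
Let $d\ge5$, $H\ge4$ and $|\cA|\ge32$. For all sufficiently large $K$, every algorithm has worst-case expected regret $\Omega(\sqrt{d\min\{d,\log|\cA|\}H^3K}+H\sqrt{K\log|\cA|})$, even against oblivious adversaries.
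\end{proposition}

\begin{proposition}[Failure of sample reuse]\label{prop:fail}
There are a linear MDP with $d=H=|\cA|=2$ and an adaptive adversary on which \texttt{OPPO+} \cite{zz} has expected regret at least $K/64$ for all large $K$. This holds with regularization $1$, any step size, any batch size $B=o(K)$ and any confidence radius $\beta=o(\sqrt K)$, which includes the parameters prescribed in \cite{zz}.
\end{proposition}

\begin{remark}[Where Covering Breaks Down]
The covering argument of \cite{zz} treats the averaged reward as a fixed function. This step is valid for an oblivious adversary. For an adaptive one, that function depends on the samples used in the regression.
\end{remark}

\begin{remark}[Computation and Constants]
Deficient directions are found by eigenvalue computations. The policy at a new state is evaluated by replaying \eqref{eq:update} there, using the stored vectors and matrices. With evaluation access to $\phi$ and the revealed rewards, the running time is polynomial in $d,H,K,|\cA|$. However, $c$ and the hidden constants are very large. The theorem identifies the minimax rate, and we do not claim that the algorithm is practical.
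\end{remark}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We prove (a) here and deduce (b) in \S\ref{app:group}. The symbol $\pol$ denotes a quantity bounded by an absolute power of $2dH\ell$, and may change between occurrences. We choose $c$ so large that every occurrence is at most $K^{0.001}$. ``With high probability'' means with probability at least $1-\delta/K$, and only a constant number of such events are used. Let $o_k$ be the expected number of optimistic pairs on a trajectory of $\pi^k$.

Lift the comparator as follows. Let $m^*_h(x)$ be the smallest $m\in[M]$ such that $\phi(x,\pi_h^*(x))\in\cZ^k_{h,m}$ for all $k\in[K]$, or $M+1$ if there is none. Put $u^*_h(x)=(m^*_h(x),\pi^*_h(x))$.

\begin{lemma}[Regret Decomposition]\label{lem:dec}
It holds that
\[
\Reg(K)\le\sum_{h}\E_{\pi^*}\Big[\sum_{k}\big(Q^k_h(x_h,u^*_h)-V^k_h(x_h)-b^k_h(x_h,u^*_h)\big)\Big]+\sum_{k}\Big(\E_k\sum_hb_h^k+6Ho_k\Big).
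\]
\end{lemma}
\begin{proof}
The pair $(x,u_h^*(x))$ is never retired, so $Q^k_h\ge r^k_h+b^k_h+\PP_hV^k_{h+1}$ there. Telescoping along $\pi^*$ bounds $\sum_k(V^{\pi^*,k}-V_1^k(x_1))$ by the first term. At every pair, $Q_h^k\le r^k_h+b^k_h+\PP_hV^k_{h+1}+6H\one\{\text{optimistic}\}$. Telescoping along $\pi^k$ bounds $\sum_k(V^k_1(x_1)-V^{\pi^k,k})$ by the second term.
\end{proof}

\begin{lemma}[Stability]\label{lem:stab}
We have $b^{\mathrm{var},k}\le1$. If $|k-t|\le2N$, the ratios $p_m^t(i)/p^k_m(i)$ and the likelihood ratio of a trajectory under $\pi^t$ and $\pi^k$ lie in $[1-\kappa,1+\kappa]$. One update of node $M+1$ multiplies each of its probabilities by a factor within $\varepsilon/(7H)$ of $1$.
\end{lemma}
\begin{proof}
For $m\le M$ we have $|\hat g^j_m|\le2R_m$ and $|\Delta^j_m(0)|\le2R_mq^j_m$. Hence $\chi^j_m\le20R_m^2$ and $b^{\mathrm{var},k}\le\pol\eta L^2R_M^2\le\pol K^{-0.04}$. At most two vectors reach node $m$ in an episode, so its log-probabilities move by $\cO(\eta_mR_m)=\cO(\eta L2^{-m/2})$ per episode. Those of node $M+1$ move once per epoch, by $\cO(\eta_{M+1}HK^{0.8})\le\pol K^{-0.12}$. Over $2N$ episodes, all nodes and all steps, the total movement is at most $\pol K^{-0.02}\le\kappa/2$.
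\end{proof}

The direction bonus pays for the comparator's node and costs the learner little.

\begin{lemma}\label{lem:cover}
\emph{(i)} If $\|z\|_2\le1$ and $z\notin\cZ^k_{h,m}$ for some $k\in[K]$, then $\sum_{t=1}^Kb_h^{\mathrm{dir},t}(z)\ge T_{m+1}$.
\emph{(ii)} In every short critic, $\|z\|^2_{\hat\Sigma_h^{-1}}\le4n$ for all $z\in\cC_h$.
\emph{(iii)} With high probability, the events $\cE_k\in\cF_{k-1}$ defined in \S\ref{app:cover} hold for all $k$, and
\[
\sum_k\E_k\sum_hb_h^{\mathrm{dir},k}\le\cO(dH\iota^2\ell/\eta),\qquad\sum_ko_k\le\pol K^{0.49},\qquad\sum_k\omega_k^2\le2K.
\]
\end{lemma}
\begin{proof}
See \S\ref{app:cover}.
\end{proof}

The next two lemmas describe the critics.

\begin{lemma}\label{lem:short}
On $\cE_j$, the short critic $(j,m)$ satisfies $|\E[\hat Q_h(x,u)\mid\cF_j]-Q_h^j(x,u)|\le K^{-0.7}$ for all $h$, all $x$ and all $u$ of level at most $m$. Moreover,
\[
\E\Big[\E_j\sum_h\one\{\mathrm{level}(u_h)\le m\}\,\Gamma^j_{m}(h,x_h)\ \Big|\ \cF_j\Big]\le\cO(H^2+H^3o_j).
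\]
\end{lemma}
\begin{proof}
See \S\ref{app:short}.
\end{proof}

\begin{lemma}\label{lem:long}
At most $\pol K^{0.9}$ episodes are unresolved. With high probability, every resolved $j$ satisfies $g^j_{M+1}(a)-5\varepsilon\le\hat g^j_{M+1}(a)\le g^j_{M+1}(a)-\varepsilon$ for all $h$, $x$ and $a\in\cA$.
\end{lemma}
\begin{proof}
See \S\ref{app:long}.
\end{proof}

They yield a local regret bound in which a lifted action pays only for its own node.

\begin{lemma}\label{lem:local}
On the events of Lemmas~\ref{lem:cover} and \ref{lem:long} and one further event of high probability, there are sets $\mathcal X_h\subseteq\mathcal S$ with the following properties. Every policy has $x_h\in\mathcal X_h$ with probability at most $K^{-2}$. For all $x\notin\mathcal X_h$ and all $u=(m,a)$,
\[
\sum_{k=1}^K\big(Q^k_h(x,u)-V^k_h(x)\big)\le T_m+\sum_{k=1}^Kb_h^{\mathrm{var},k}(x,u)+7HN.
\]
\end{lemma}
\begin{proof}
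See \S\ref{app:local}.
\end{proof}

If $m^*=m_h^*(x)\ge2$, the comparator's feature leaves $\cZ^k_{h,m^*-1}$ at some time. By Lemma~\ref{lem:cover}(i), its direction bonuses then total at least $T_{m^*}$. Lemma~\ref{lem:local} thus bounds the first term of Lemma~\ref{lem:dec} by $H(T_1+7HN+1)$.

It remains to bound the learner's variance bonus. Drop the indices $j,m$. Since $p(0)\Delta(0)=-\sum_ap(a)\Delta(a)$, Cauchy--Schwarz gives $p(0)^2\Delta(0)^2\le q\sum_ap(a)\Delta(a)^2$. As $p(0)/q=p(0)^2/q+p(0)$, we get $p(0)\Delta(0)^2/q\le\Gamma$. Therefore $\la p,\chi\ra\le3\Gamma$.

The variable $X_j=\E_j\sum_hb_h^{\mathrm{var},j+N}\in[0,H]$ is $\cF_{j+N}$-measurable. By the last inequality and Lemma~\ref{lem:short}, on $\cE_j$ we have $\E[X_j\mid\cF_j]\le\cO(\iota M\eta\,\omega_j^2(H^2+H^3o_j))$. Lemmas~\ref{lem:stab}, \ref{lem:conc} and \ref{lem:cover}(iii) now give, with high probability,
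\[
\sum_k\E_k\sum_hb_h^{\mathrm{var},k}\le2\sum_jX_j\le\cO(\iota^2\eta H^2K+HN\iota).
\]
Altogether,
\[
\Reg(K)\le\cO\big(\iota^2(dH\ell/\eta+\eta H^2K)\big)+\pol K^{0.49}=\cO\big(\iota^2\sqrt{dH^3K\ell}\big).\qquad\qed
\]

\section{Conclusion}

An adaptive adversary with arbitrary rewards can defeat least-squares evaluation on old data. It cannot raise the minimax regret of linear MDPs, for large $K$, by more than logarithmic factors, and a policy optimization method attains that regret. Our additive term is a polynomial of very high degree. Reducing it, and attaining the same rate with a single softmax per state, remain open.

\begin{thebibliography}{99}\small
\bibitem{agarwal} A. Agarwal, Y. Jin and T. Zhang. VO$Q$L: Towards optimal regret in model-free RL with nonlinear function approximation. COLT, 2023.
\bibitem{rmax} R. Brafman and M. Tennenholtz. R-max: A general polynomial time algorithm for near-optimal reinforcement learning. JMLR, 2002.
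\bibitem{cai} Q. Cai, Z. Yang, C. Jin and Z. Wang. Provably efficient exploration in policy optimization. ICML, 2020.
\bibitem{cassel} A. Cassel and A. Rosenberg. Warm-up free policy optimization: Improved regret in linear Markov decision processes. arXiv:2407.03065, 2024.
\bibitem{cbl} N. Cesa-Bianchi and G. Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem{dawid} A. P. Dawid, S. de Rooij, G. Shafer, A. Shen, N. Vereshchagin and V. Vovk. Insuring against loss of evidence in game-theoretic probability. Statistics \& Probability Letters, 2011.
\bibitem{zap} A. Devraj and S. Meyn. Zap Q-learning. NeurIPS, 2017.
\bibitem{dv} J. Dunagan and S. Vempala. Optimal outlier removal in high-dimensional spaces. JCSS, 2004.
\bibitem{evendar} E. Even-Dar, M. Kearns, Y. Mansour and J. Wortman. Regret to the best vs.\ regret to the average. Machine Learning, 2008.
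\bibitem{he23} J. He, H. Zhao, D. Zhou and Q. Gu. Nearly minimax optimal reinforcement learning for linear Markov decision processes. ICML, 2023.
\bibitem{he22} J. He, D. Zhou and Q. Gu. Near-optimal policy optimization algorithms for learning adversarial linear mixture MDPs. AISTATS, 2022.
\bibitem{jin} C. Jin, Z. Yang, Z. Wang and M. Jordan. Provably efficient reinforcement learning with linear function approximation. COLT, 2020.
\bibitem{kulkarni} A. Kulkarni, K. Nguyen, W. Chang and Y. Dai. Introducing feedback delays to non-delayed adversarial MDPs: Optimal $\sqrt S$ and $\sqrt K$ dependencies in tabular and linear AMDPs. arXiv:2611.17214, 2026.
\bibitem{lee} C.-W. Lee, H. Luo, C.-Y. Wei and M. Zhang. Bias no more: High-probability data-dependent regret bounds for adversarial bandits and MDPs. NeurIPS, 2020.
\bibitem{levy} O. Levy, A. Rosenberg, A. Cohen and Y. Mansour. Improved regret in adversarial MDPs via model-free self-normalized policy optimization. arXiv:2611.36067, 2026.
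\bibitem{liu} H. Liu, C.-Y. Wei and H. Zhou. A computationally efficient and rate-optimal algorithm for adversarial linear MDPs with (aggregate) bandit feedback. arXiv:2610.30801, 2026.
\bibitem{luo} H. Luo, C.-Y. Wei and C.-W. Lee. Policy optimization in adversarial MDPs: Improved exploration via dilated bonuses. NeurIPS, 2021.
\bibitem{schl} O. Schlisselberg, A. Cohen and Y. Mansour. Improved regret via variance-aware policy optimization in adversarial MDPs. arXiv:2611.17469, 2026.
\bibitem{sherman} U. Sherman, A. Cohen, T. Koren and Y. Mansour. Rate-optimal policy optimization for linear Markov decision processes. ICML, 2024.
\bibitem{zz} H. Zhong and T. Zhang. A theoretical analysis of optimistic proximal policy optimization in linear Markov decision processes. arXiv:2305.08841, 2023.
\bibitem{zhou} D. Zhou, Q. Gu and C. Szepesv\'ari. Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. COLT, 2021.
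\end{thebibliography}

\appendix

\section{Missing Proofs of Main Theorem}

\subsection{Proof of Lemma \ref{lem:cover}}\label{app:cover}

\paragraph{The matrix process.}
Consider any sequence $\Omega_1=I$, $\Omega_{i+1}=\Omega_i+v_iv_i^\top/T$, where $T\ge1$ and each $v_i$ is a deficient direction of $\Omega_i$. Each update multiplies the determinant by $1+1/T$, and $\|v_i\|^2_2\le1/\lambda$. After $t$ updates, $(1+1/T)^t\le(1+t/(\lambda T))^d$. So there are $\cO(Td\iota)$ updates, and all the matrices have norm at most $K^5$.

Suppose $\|z\|_2\le1$ and $z\notin\cZ(\Omega_t)$. Let $t'\le t$ be the first index with $\|z\|^2_{\Omega_{t'}}>2$. By \eqref{eq:round}, $z\in\cZ(\Omega_i)$ for $i<t'$. Hence
\begin{equation}\label{eq:paid}
\sum_{i<t}(v_i^\top z)^2\one\{z\in\cZ(\Omega_i)\}\ge T\big(\|z\|^2_{\Omega_{t'}}-\|z\|_2^2\big)\ge T.
\end{equation}
Taking $T=T_{m+1}$ proves (i). Taking $T=1$ and averaging \eqref{eq:paid} under $\hat\E_k$ shows that a failing pair satisfies
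\begin{equation}\label{eq:trim}
\hat\E_k\one\{\phi_h\notin\cC^k_{h,m}\}\le\cO\big(d\iota/(L2^m)\big).
\end{equation}

For (ii), each $z\in\cC_h$ lies in a set $\cZ(\Omega)\subseteq\cC_h$ such that $\Omega$ has no $n'$-deficient direction, for some $n'\le n$. This implies $n\hat\Sigma_h\succeq\Omega^{-1}$. Thus $\|z\|^2_{\hat\Sigma_h^{-1}}\le n\|z\|^2_\Omega\le4n$.

\paragraph{The events $\cE_k$.}
Because of the rounding, there are only $e^{\cO(d^2\iota)}$ sets $\cZ(\Omega)$ with $\|\Omega\|\le K^5$. Consider the trajectory events
\[
\{\phi_h\in\cZ_{h,m}\},\qquad\{\phi_h\notin\cC_{h,m}\},\qquad\{\one_h=1\},\qquad\Big\{\one_h\one_{h'}\prod_{h<i\le h'}\gamma_i\prod_{h<i<h'}(1-\one_i)=1\Big\},
\]
for all indices and all possible values of the sets $\cZ_{h,m},\cC_{h,m},\cK_h$. They do not involve the rewards, and they form a fixed family $\mathcal W$ with $\log|\mathcal W|\le\pol$.

A \emph{test function} is a product $f=\one_Wf_1f_2$ with $W\in\mathcal W$, where each $f_i$ is either $1$ or $\mathrm{clip}_{[-1,1]}(v^\top\phi_h)$ for some $h$ and $\|v\|_2\le K^2$. Let $\cE_k$ be the event that all test functions satisfy
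\begin{equation}\label{eq:window}
|\hat\E_kf-\E_kf|\le2\kappa\,\E_k|f|+K^{-0.45}.
\end{equation}
The test functions have a sup-norm $K^{-1}$-net of log-size $\pol$. By Lemma~\ref{lem:std}(a) with $\alpha=\kappa/2$ and a union bound, except with probability $e^{-\iota}$, all $k$ and all $f$ in the net satisfy
\[
\Big|\hat\E_kf-\frac1N\sum_{t=k-N}^{k-1}\E_tf\Big|\le\frac\kappa{2N}\sum_{t=k-N}^{k-1}\E_t|f|+\frac{\pol}{\kappa N}.
\]
Lemma~\ref{lem:stab} gives $|\E_tf-\E_kf|\le\kappa\E_k|f|$ and $\E_t|f|\le2\E_k|f|$. Since $\kappa N\ge K^{0.455}$, all the events $\cE_k$ follow. In particular, $\E_kf\le2(\hat\E_kf+K^{-0.45})$ for nonnegative test functions.

\paragraph{The three sums.}
The pair $(h,m)$ is selected $\cO(T_{m+1}d\iota)$ times. Each time, $b^{\mathrm{dir},k}_h/4$ is a test function, so $\E_kb^{\mathrm{dir},k}_h\le3\cdot2^{-m}$. Summing over $h$ and $m$ gives the first bound. The number of episodes with $\omega_k=L$ is $\cO(HT_{M+1}d\iota)\le\pol K^{0.92}$, which gives the third.

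An optimistic pair has either $\phi\notin\cC^k_{h,m}$ for a failing $(h,m)$, or $\phi\notin\cK^k_h$. Suppose the selected pair of episode $k$ has level $m$. All failing pairs then have level at least $m$. By \eqref{eq:trim} and \eqref{eq:window}, the first kind contributes $\cO(Hd\iota/(L2^m))$ to $o_k$. There are $\cO(HT_{m+1}d\iota)$ such episodes, so the total over all $m$ is at most $\pol/(\eta L)\le\pol K^{0.49}$.

If $\phi^k_h\notin\cK^k_h$, then $\|\phi^k_h\|^2_{(\Lambda^k_h)^{-1}}>K^{-0.19}$. By Lemma~\ref{lem:std}(b), this happens at most $2d\iota K^{0.19}$ times per batch and step, hence at most $\pol K^{0.49}$ times in all. Lemma~\ref{lem:conc} with $D=1$ transfers this bound to the sum of conditional expectations. \qed

\subsection{Proof of Lemma \ref{lem:long}}\label{app:long}

Go through the batches of an epoch in reverse order. An unresolved batch at least doubles $\det\bar\Lambda_h$ for some $h$. So an epoch has $\cO(dH\iota)$ unresolved batches. There are at most $K^{0.2}+1$ epochs, which proves the first claim.

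Fix $j$ and condition on $\cF_j$. Then $\pi^j$, $c^j$ and $\gamma^j$ are fixed, and all episodes of $\mathcal T$ lie in the future. The function $\tilde V_{h+1}$ depends only on $\tilde w_{h+1}$, is $1$-Lipschitz in it, and $\|\tilde w_{h+1}\|_2\le6HK$. It therefore lies in a fixed class with log-covering number $\cO(d\iota)$ at scale $1/K$. Apply Lemma~\ref{lem:std}(c) with a union bound over $j,h$, and use $\|\int\tilde V_{h+1}d\mu_h\|_2\le6H\sqrt d$. With high probability,
\[
\Big\|\tilde w_h-\int\tilde V_{h+1}\,d\mu_h\Big\|_{\bar\Lambda_h}\le\pol.
\]
If $j$ is resolved, then $\Lambda^j_h\preceq2\bar\Lambda_h$. Ordinary pairs have $\phi\in\cK^j_h$, so they satisfy $\|\phi\|^2_{\bar\Lambda_h^{-1}}\le8K^{-0.19}$. At all other pairs $\tilde Q_h=Q^j_h$. Thus $\|\tilde Q_h-Q_h^j\|_\infty\le\pol K^{-0.095}+\|\tilde Q_{h+1}-Q^j_{h+1}\|_\infty$, and by induction $\|\tilde Q_h-Q^j_h\|_\infty\le\varepsilon$. The gaps have error at most $2\varepsilon$, which proves the second claim. \qed

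\subsection{Proof of Lemma \ref{lem:local}}\label{app:local}

Fix $h$ and $x$. In Steps 1--4 we also fix a node $m$ and drop its index where possible. Sums over $j$ run over the episodes for which the node receives a vector.

\paragraph{Step 1: The reserve.}
Let $q^k=1-p^k(0)$ and $\bar q=e^{F^{K+1}-\iota}$. The odds $q^k/p^k(0)$ equal $e^{G^k-F^k-\iota}$. Either $F^k=\iota$ or $G^k\le2F^k$, so $q^k\le\bar q$ for all $k$.

If $F^{k+1}>F^k$, then $G^{k+1}\ge2F^{k+1}$, and so $q^{k+1}\ge\frac12e^{F^{k+1}-\iota}$. As $F^1=0$,
\[
\sum_kq^{k+1}(F^{k+1}-F^k)\ge\frac12\int_0^{F^{K+1}}e^{y-\iota}\,dy=\frac{\bar q-e^{-\iota}}2.
\]
Let $\Psi^k=\log(1+e^{G^k-F^k-\iota})$. Convexity of log-sum-exp gives
\[
\Psi^{k+1}-\Psi^k\le\eta_m\sum_{j:\,t(j)=k}\la p^{k+1},\hat g^j\ra-q^{k+1}(F^{k+1}-F^k).
\]
Moreover, $\Psi^1\le e^{-\iota}$ and $\Psi^{K+1}\ge\max\{0,\eta_mS^{K+1}(a)-2\ell\}$ for every $a$. Summing over $k$, we obtain for every $i\in\{0\}\cup\cA$
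\begin{equation}\label{eq:pot}
\sum_j\big(\hat g^j(i)-\la p^{t(j)+1},\hat g^j\ra\big)\le\frac{2\ell\,\one\{i\ne0\}}{\eta_m}-\frac{\bar q}{2\eta_m}+1.
\end{equation}

\paragraph{Step 2: The top node.}
Let $m=M+1$. For $a\in\cA$, Lemma~\ref{lem:long} gives $|\hat g^j(a)|\le7H$ and $\hat g^j(a)\le g^j(a)-\varepsilon$, and both also hold for unresolved $j$. By Lemma~\ref{lem:stab},
\[
\la p^{t(j)+1},\hat g^j\ra\le\sum_ap^j(a)(\hat g^j(a)+\varepsilon)\le\la p^j,g^j\ra.
\]
Also $\sum_j(g^j(a)-\hat g^j(a))\le5K^{0.91}+\pol K^{0.9}\le1/\eta_{M+1}$. Hence \eqref{eq:pot} gives
\begin{equation}\label{eq:top}
\sum_{j\le K}\big(g^j(i)-\la p^j,g^j\ra\big)\le T_{M+1}\one\{i\ne0\}+1.
\end{equation}

\paragraph{Step 3: Delays.}
Let $m\le M$ and $D=J2^m$, so that $t(j)=j+\omega_jD$. Write $j'\sim j$ if $j\le t(j')\le t(j)$. Then $p^{t(j)+1}\propto p^je^y$, where
\[
y=\eta_m\sum_{j'\sim j}\hat g^{j'}-(F^{t(j)+1}-F^j)\one_\cA.
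\]
By the mean value theorem, $\la p^{t(j)+1}-p^j,\hat g^j\ra=\mathrm{Cov}_{\tilde p}(y,\hat g^j)$ for some $\tilde p\propto p^je^{sy}$ with $s\in[0,1]$. Lemma~\ref{lem:stab} gives $\tilde p\le2p^j$ and $\tilde p\le2p^{j'}$ for $j'\sim j$. Therefore
\[
\mathrm{Cov}_{\tilde p}(\hat g^{j'},\hat g^j)\le2\sqrt{\Gamma^{j'}\Gamma^j}\le\omega_j\Gamma^j+\Gamma^{j'}/\omega_j,\qquad|\mathrm{Cov}_{\tilde p}(\one_\cA,\hat g^j)|\le4\bar qR_m.
\]
For fixed $j$ there are at most $4\omega_jD$ indices $j'\sim j$. For fixed $j'$ we have $\sum_{j:\,j'\sim j}1/\omega_j\le(D+1)+(LD+1)/L\le4D$. Finally, $\sum_j(F^{t(j)+1}-F^j)\le2LD\iota$. Note that
\begin{equation}\label{eq:small}
\iota\,\eta_mLDR_m\le\pol K^{-0.27}\le1/128.
\end{equation}
Combining these facts,
\begin{equation}\label{eq:delay}
\sum_j\la p^{t(j)+1}-p^j,\hat g^j\ra\le8J\eta\sum_j\omega_j^2\Gamma^j+\frac{\bar q}{4\eta_m}.
\end{equation}

\paragraph{Step 4: Noise.}
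Let $\bar\Delta^j=\E[\Delta^j\mid\cF_j]$. We apply Lemma~\ref{lem:conc} with delay $\omega D$, separately for $\omega\in\{1,L\}$. Its hypothesis holds in each case by \eqref{eq:small}.

For $a\in\cA$, take $X_j=\Delta^j(a)\one\{\omega_j=\omega\}$, $\alpha=\eta_m$ and failure probability $e^{-\ell}$. This gives
\begin{equation}\label{eq:noisea}
\sum_j(\bar\Delta^j(a)-\Delta^j(a))\le J\eta\sum_j\omega_j\Delta^j(a)^2+2\ell/\eta_m.
\end{equation}
For $i=0$ and each integer $0\le b\le2\log_2K$, take
\[
X_j=\Delta^j(0)\,\one\{\omega_j=\omega,\ 2^{-b-1}<q^j\le2^{-b}\},\qquad\alpha=32\iota\eta_m2^b,
\]
and failure probability $e^{-\iota}$. Here $|X_j|\le2^{1-b}R_m$, and the additive term of the lemma is $2^{-b}/(32\eta_m)$. Only ranges containing some $q^j$ contribute, and these have $2^{-b}<2\bar q$. The episodes with $q^j\le K^{-2}$ contribute at most $1$. Thus
\begin{equation}\label{eq:noise0}
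\sum_j(\bar\Delta^j(0)-\Delta^j(0))\le32J\iota\eta\sum_j\omega_j\frac{\Delta^j(0)^2}{q^j}+\frac{\bar q}{4\eta_m}+1.
\end{equation}
On $\cE_j$, Lemma~\ref{lem:short} shows that $\bar\Delta^j(i)$ is within $4K^{-0.7}$ of $g^j(i)-\la p^j,g^j\ra$. Add \eqref{eq:pot}, \eqref{eq:delay} and either \eqref{eq:noisea} or \eqref{eq:noise0}. The terms containing $\bar q$ have a nonpositive sum, so
\begin{equation}\label{eq:node}
\sum_{j\le K-N}\big(g^j(i)-\la p^j,g^j\ra\big)\le T_m\one\{i\ne0\}+32J\iota\eta\sum_{j\le K-N}\omega_j^2\chi^j(i)+5K^{0.3}.
\end{equation}

\paragraph{Step 5: Summing over nodes.}
We have $\la\pi^j_{\le m},Q^j\ra=\la\pi^j_{\le m-1},Q^j\ra+\la p_m^j,g^j_m\ra$. Hence, for $u=(m,a)$,
\[
Q^j(u)-V^j=\sum_{m'=m}^{M+1}\big(g^j_{m'}(i_{m'}(u))-\la p^j_{m'},g^j_{m'}\ra\big).
\]
For each of the last $N$ episodes, the terms with $m'\le M$ telescope to at most $6H$. Applying \eqref{eq:top} and \eqref{eq:node} to the other terms gives the claimed inequality at $x$.

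\paragraph{Step 6: All comparators at once.}
Let $\mathcal X_h$ be the random set of states at which one of the applications of Lemma~\ref{lem:conc} in Step 4 fails. A fixed state lies in $\mathcal X_h$ with probability at most $Ke^{-\iota}$.

For $h\ge2$, let $\bar\mu_h$ be the sum of the total variation measures of the coordinates of $\mu_{h-1}$. Let $\bar\mu_1$ be the point mass at $x_1$. By Definition~\ref{def}, $\bar\mu_h$ has mass at most $d^{3/2}$, and the law of $x_h$ under every policy is at most $\bar\mu_h$ setwise. Fubini's theorem and Markov's inequality give $\sum_h\bar\mu_h(\mathcal X_h)\le K^{-2}$, except with probability $Hd^{3/2}K^3e^{-\iota}\le\delta/K$. \qed

\subsection{Proof of Theorem \ref{thm:main}(b)}\label{app:group}

If $K$ is below a suitable absolute power of $2dH\iota$, play arbitrarily and use $\Reg(K)\le HK$. Otherwise, cut the unit ball into $e^{\cO(d\iota)}$ grid cells of diameter at most $\delta/(2KH\sqrt d)$. At each state, group the actions whose features share a cell, and choose a representative of each group. Index the groups by $[A']$, with repetitions if needed, where $\log A'\le\min\{\log|\cA|,\cO(d\iota)\}$.

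Within each group, at each step and state, run exponential weights on the revealed rewards. Its regret is at most $\sqrt{K\log|\cA|}$ for every reward sequence \cite{cbl}. Give each group the feature of its representative and the mean reward under this inner learner. Run Algorithm~\ref{alg} on the groups, and let the inner learner choose the action.

Consider the process in which every transition follows the group's representative. It is a linear MDP with adaptive rewards in $[0,1]$, so part (a) applies with $\ell=\cO(\iota\min\{d,\log|\cA|\})$. Its kernels are within $\delta/(2KH)$ of the true ones in total variation. So it can be coupled with the real process to agree with probability $1-\delta/2$, and the change of kernels alters the regret by at most $H$. Replacing each action of $\pi^*$ by its group loses at most $H\sqrt{K\log|\cA|}$. Adding these terms proves (b). \qed

\section{Proof for the Short Critic}\label{app:short}

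We prove Lemma~\ref{lem:short}. Condition on $\cF_j$ and assume $\cE_j$. In this section $\E$ averages over both the critic's data and an independent trajectory of $\pi^j$. Define
\[
\bA=\E_j\bA(\tau)+\lambda I,\qquad\Sigma_h=\E_j[z_hz_h^\top]+\lambda I,\qquad\theta_h=\int V^j_{h+1}\,d\mu_h,\qquad\sigma^2=H^2+H^3o_j.
\]
Let $\Sigma=\mathrm{diag}(\Sigma_h)$, and write $\|\cdot\|=\|\cdot\|_\Sigma$ and $\|\cdot\|_*=\|\cdot\|_{\Sigma^{-1}}$.

\paragraph{Step 1: Energy inequalities.}
Fix $w$ and put $B_h=Y_{h+1}-\xi_h$. If $\one_h=1$ then $B_h=z_h^\top w_h$, and otherwise $\xi_h=0$. In both cases $\xi_h^2+2(z_h^\top w_h)\xi_h=Y_{h+1}^2-B_h^2$. Summing over $h$ gives the pathwise inequality
\begin{equation}\label{eq:e1}
\sum_h\xi_h^2+2w^\top\psi(w;\tau)\le\sum_h(Y_h^2-B_h^2).
\end{equation}
Let $\bar Y_h=\E_j[Y_h\mid x_h,u_h]$ and $\bar Y_h^+=\E_j[Y_{h+1}\mid x_h,u_h]$. By Jensen's inequality, $\E_j(\bar Y^+_h)^2\le\E_j(\E_j[\bar Y_{h+1}\mid x_{h+1}])^2$. Hence
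\begin{equation}\label{eq:e2}
\sum_h\E_j\Var(\bar Y_h\mid x_h)\le\sum_h\E_j\big[\bar Y_h^2-(\bar Y^+_h)^2\big].
\end{equation}

First take $w=\theta$. Backward induction gives $Y_h\in[0,6(H-h+1)]$, $\bar Y_h=Q^j_h$ and $\bar Y^+_h=\phi_h^\top\theta_h$. In particular $\E_j\psi(\theta;\tau)=0$. Each summand on the right of \eqref{eq:e1} and \eqref{eq:e2} is at most $72H$ at an ordinary pair, $36H^2$ at an optimistic pair, and $0$ at a retired pair. So both right sides have expectation $\cO(\sigma^2)$.

Next take $w=e$ and replace $c^j$ by $0$, marking the resulting quantities by $\circ$. Then $\psi^\circ=-\bA(\tau)e$ and the right side of \eqref{eq:e1} is nonpositive, so
\begin{equation}\label{eq:e3}
\sum_h(\xi^\circ_h)^2\le2e^\top\bA(\tau)e.
\end{equation}
With $f_h=z_h^\top e_h$, the integrand on the right of \eqref{eq:e2} is at most $\one_h(f_h^2-(\bar Y_h^{\circ+})^2)\le2f_h(f_h-\bar Y_h^{\circ+})$. These terms have total expectation $2e^\top\E_j\bA(\tau)e$. The recursion \eqref{eq:return} is linear in $(c^j,w)$. Therefore, for $w=\theta+e$,
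\begin{equation}\label{eq:energy}
\E_j\sum_h\xi_h^2+\sum_h\E_j\Var(\bar Y_h\mid x_h)\le\cO(\sigma^2+e^\top\bA e).
\end{equation}

\paragraph{Step 2: The preconditioner.}
Take $v,v'$ with $\|v\|_{\hat\Sigma_h}=\|v'\|_{\hat\Sigma_{h'}}=1$, where $h\le h'$. By Lemma~\ref{lem:cover}(ii) and \eqref{eq:blocks}, $v^\top\bA(\tau)_{hh'}v'/(4n)$ is a test function up to sign. Since $4nK^{-0.45}\le\kappa$, \eqref{eq:window} gives
\[
|v^\top(\hat\bA-\bA)_{hh'}v'|\le2\kappa\|v\|_{\Sigma_h}\|v'\|_{\Sigma_{h'}}+\kappa.
\]
The case $h=h'$ shows that $\frac12\hat\Sigma_h\preceq\Sigma_h\preceq2\hat\Sigma_h$. Consequently
\begin{equation}\label{eq:lev}
\|z\|^2_{\Sigma_h^{-1}}\le8n\quad(z\in\cC_h),\qquad\|(\hat\bA-\bA)e\|_*\le\cO(H\kappa)\|e\|.
\end{equation}
From \eqref{eq:return}, $|f_h|\le\sum_{i\ge h}|\xi_i^\circ|$. With \eqref{eq:e3} this gives $\sum_hf_h^2\le2H^2e^\top\bA(\tau)e$. Averaging under $\E_j$ and under $\hat\E_j$ yields
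\begin{equation}\label{eq:coer}
\|e\|^2\le2H^2e^\top\bA e,\qquad\|e\|^2\le4H^2e^\top\hat\bA e.
\end{equation}
So $\|\bA^{-1}\zeta\|$ and $\|\hat\bA^{-1}\zeta\|$ are at most $4H^2\|\zeta\|_*$. The matrix $\mathbf D=(\hat\bA-\bA)\hat\bA^{-1}$ therefore satisfies $\|\mathbf D\zeta\|_*\le K^{-0.01}\|\zeta\|_*$.

\paragraph{Step 3: Bias.}
Let $e^s=w^s-\theta$ and $\zeta^s=\bA e^s$. Given the past, each term $\rho_t\psi(w^s;\tau^t)$ in \eqref{eq:td} has mean $\E_j\psi(w^s;\tau)=-\zeta^s+\lambda e^s$. Let $\nu^s$ be the average of these terms minus that mean. Then \eqref{eq:td} becomes
\begin{equation}\label{eq:rec}
\zeta^{s+1}=\mathbf D\zeta^s+(I-\mathbf D)(\nu^s-\lambda\theta),\qquad\E\nu^s=0.
\end{equation}
Here $\|\lambda\theta\|_*\le\sqrt\lambda\|\theta\|_2\le K^{-1}$, and $\|\zeta^0\|_*=\|\E_j\psi(0;\tau)+\lambda\theta\|_*\le\pol$. Since $J=100$, we obtain $\|\E\zeta^J\|_*\le\pol/K$. By \eqref{eq:lev} and \eqref{eq:coer},
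\begin{equation}\label{eq:bias}
|z^\top\E e_h^J|\le\pol\sqrt n/K\le K^{-0.75}\qquad(z\in\cC_h).
\end{equation}

\paragraph{Step 4: Variance.}
For a random vector $\zeta\in\mathbb R^{dH}$, define
\[
\Phi(\zeta)=\inf\{\mathrm{tr}(\Sigma^{-1}\mathbf B):\ \mathbf B\text{ is block diagonal and }\E\zeta\zeta^\top\preceq\mathbf B\}.
\]
Cauchy--Schwarz gives $\Phi(\zeta+\zeta')\le2\Phi(\zeta)+2\Phi(\zeta')$ and $\E\|\zeta\|^2_*\le\Phi(\zeta)\le H\E\|\zeta\|_*^2$. The matrix $\bA^{-1}$ has diagonal blocks $\Sigma_h^{-1}$, and its symmetric part is positive semidefinite by \eqref{eq:coer}. So every admissible $\mathbf B$ satisfies $\E\zeta^\top\bA^{-1}\zeta\le\mathrm{tr}(\bA^{-1}\mathbf B)=\mathrm{tr}(\Sigma^{-1}\mathbf B)$. In particular,
\begin{equation}\label{eq:phi}
\E(e^s)^\top\bA e^s=\E(\zeta^s)^\top\bA^{-1}\zeta^s\le\Phi(\zeta^s).
\end{equation}
Write $\psi^s=\psi(w^s;\tau)$. The vector $\nu^s$ is an average of $n$ martingale differences, and $\rho_t\le2$. Hence $\E\nu^s(\nu^s)^\top\preceq\frac2n\E\psi^s(\psi^s)^\top$, and $\Phi(\nu^s)\le\frac2n\Phi(\psi^s)$.

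For $s=0$ we have $\xi_h\ge0$ and $\sum_h\xi_h\le\sum_hc^j_h$. Cauchy--Schwarz gives $\psi^0(\psi^0)^\top\preceq(\sum_i\xi_i)\,\mathrm{diag}(\xi_hz_hz_h^\top)$. Thus $\Phi(\psi^0)\le8n\E_j(\sum_hc_h^j)^2=\cO(n\sigma^2)$.

For $s\ge1$, linearity of the transitions gives
\[
\E_j[\xi_h\mid x_1,u_1,\dots,x_h,u_h]=z_h^\top\epsilon_h,\qquad\epsilon_h=\int\E_j[Y^\circ_{h+1}\mid x_{h+1}=x]\,d\mu_h(x)-e^s_h,
\]
where $Y^\circ$ is computed with $e^s$. Split $\psi^s=\psi'+\psi''$, with blocks $\psi'_h=z_h(\xi_h-z_h^\top\epsilon_h)$ and $\psi_h''=z_hz_h^\top\epsilon_h$.

If $h<h'$ and $\one_{h'}=1$, then $\xi_h$ does not depend on the trajectory after $(x_{h'},u_{h'})$. So the blocks of $\psi'$ are uncorrelated. By \eqref{eq:lev}, \eqref{eq:energy} and \eqref{eq:phi},
\[
\Phi(\psi')\le8n\,\E\sum_h\xi_h^2\le\cO(n)\big(\sigma^2+\Phi(\zeta^s)\big).
\]

For $\psi''$, taking $\E_j$ in $\psi^s=\psi'+\psi''$ shows that $\Sigma\epsilon=-\zeta^s+\lambda(e^s+\epsilon)$. We have $|Y^\circ_h|\le\max_i|f_i|\le\sqrt{8n}\|e^s\|$. By Definition~\ref{def},
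\[
\|\lambda(e^s+\epsilon)\|_*\le\sqrt{8\lambda ndH}\,\|e^s\|\le\|\zeta^s\|_*/H.
\]
Hence $\Phi(\Sigma\epsilon)\le4\Phi(\zeta^s)$. Now $\psi''=\mathbf R\,\Sigma\epsilon$, where $\mathbf R=\mathrm{diag}(z_hz_h^\top\Sigma_h^{-1})$ is independent of $\epsilon$. If $\mathbf B$ is admissible for $\Sigma\epsilon$, then $\E_j\mathbf R\mathbf B\mathbf R^\top$ is admissible for $\psi''$. By \eqref{eq:lev}, $\mathrm{tr}(\Sigma^{-1}\E_j\mathbf R\mathbf B\mathbf R^\top)\le8n\,\mathrm{tr}(\Sigma^{-1}\mathbf B)$. Thus $\Phi(\psi'')\le32n\Phi(\zeta^s)$.

We have shown that $\Phi(\nu^0)=\cO(\sigma^2)$, and that $\Phi(\nu^s)=\cO(\sigma^2+\Phi(\zeta^s))$ for $s\ge1$. By \eqref{eq:rec},
\[
\Phi(\zeta^{s+1})\le2\Phi(\nu^s)+\cO(H)\Big(K^{-0.02}\,\E\big[\|\zeta^s\|_*^2+\|\nu^s\|_*^2\big]+K^{-2}\Big).
\]
Recall that $\|\zeta^0\|_*\le\pol$ and that $J$ is an absolute constant. Induction and \eqref{eq:phi} give
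\begin{equation}\label{eq:var}
\E(e^J)^\top\bA e^J\le\Phi(\zeta^J)=\cO(\sigma^2).
\end{equation}

\paragraph{Step 5: Clipping.}
A pair of level at most $m$ has $\gamma^j_h=0$ or $\phi\in\cC_h$. At such a pair, $\bar Y_h$ computed with $w^J$ equals the unclipped estimate $c^j_h+\gamma_h^j\phi^\top w^J_h$.

Let $Z(\tau)=\sum_h\|z_h\|^2_{\Sigma_h^{-1}}$. Then $Z\le8nH$, and $\E_tZ\le2dH$ for the episodes $t$ used by the critic. By Lemma~\ref{lem:conc}, the average of $Z$ over each stage is at most $\pol$, except with probability $2Je^{-\iota}$. Also $|\xi_h|\le6H^2+2\sqrt Z\|w\|$, so $\|\psi(w;\tau)\|_*\le(1+Z)(6H^2+2\|w\|)$. Outside the exceptional event, \eqref{eq:td} gives $\|w^{s+1}\|\le\pol(1+\|w^s\|)$, and hence $\|w^J\|\le\pol$. The unclipped estimate is then at most $\pol\sqrt n\le R_m$ in absolute value, so no clipping occurs.

By \eqref{eq:coer} and \eqref{eq:var}, the unclipped estimate has second moment at most $\pol n$. By Cauchy--Schwarz, clipping changes its mean by at most $K^{-1}$. Together with \eqref{eq:bias}, this proves the first claim of the lemma.

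Finally, $\Gamma^j_m$ is the variance of the conditional mean of $\hat Q_h$ under $\pi^j_{\le m}$, given the draw at node $m$. Neither conditioning nor clipping increases variance. Therefore
\[
\pi^j(\mathrm{level}\le m\mid x_h)\,\Gamma^j_m\le\pi^j(\mathrm{level}\le m\mid x_h)\,\Var_{\pi^j_{\le m}}(\bar Y_h)\le\Var(\bar Y_h\mid x_h).
\]
The second claim follows from \eqref{eq:energy} and \eqref{eq:var}. \qed

\section{Proofs of the Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
With a single state and independent fair coin rewards, the problem consists of $H$ expert problems. Each has expected regret $\Omega(\sqrt{K\log|\cA|})$ for large $K$ \cite{cbl}. This gives the second term.

For the first term we use the following result of \cite{zhou}. Let $d'\ge5$, $H'\ge3$, and let $K'$ be large. There is a finite family of finite linear MDPs of dimension $d'$ and horizon $H'$, with at most $2^{d'}$ actions, common features and a common fixed reward, on which every algorithm has worst-case expected regret $\Omega(d'\sqrt{H'^3K'})$. By the minimax theorem, the same bound holds on average under some prior.

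Take $d'=\min\{d,\lfloor\log_2|\cA|\rfloor\}$, $G=\lfloor d/d'\rfloor$, $H'=H-1$ and $K'=\lfloor K/(2G)\rfloor$. Place $G$ independent draws from the prior on disjoint states and disjoint feature coordinates, duplicating actions as needed. Let the first step lead to a uniformly random copy. This is a linear MDP of dimension at most $d$.

Each copy is visited at least $K'$ times with probability at least $1/2$. Condition on the sequence of visited copies and on the parameters of the other copies. The learner's first $K'$ visits to the copy then form an algorithm for the family, and later visits add nonnegative regret. The total is $\Omega(Gd'\sqrt{H^3K/G})=\Omega(\sqrt{dd'H^3K})$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fail}]
Let $\cA=\{1,2\}$, and let $\phi(x,a)$ be the $a$-th unit vector. Action $1$ leads to a uniform state in $[0,1]$, and action $2$ to a uniform state in $[2,3]$. At step one, actions $1$ and $2$ earn $0$ and $1/2$. At step two, the reward in episode $k$ is $1$ at the states of $[0,1]$ not visited before episode $k$, and $0$ elsewhere. In every episode the two initial actions have values $1$ and $1/2$. So $\Reg(K)=\frac12\sum_k\pi^k_1(2\mid x_1)$.

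At the start of a batch, let $\bar r$ be the average reward of the previous batch and $N_a$ the number of earlier plays of $a$ at $x_1$. Then \texttt{OPPO+} computes
\[
Q(a)=\bar r_1(x_1,a)+\mathrm{clip}_{[0,1]}\Big(\frac{\sum_{t:\,a_1^t=a}\bar r_2(x_2^t)}{N_a+1}+\frac\beta{\sqrt{N_a+1}}\Big).
\]
Its log-odds of action $1$ are the step size times the sum of $Q(1)-Q(2)$ over earlier batches. This difference is $0$ in the first batch. Afterwards $Q(2)\ge1/2$, so the difference is at most $1/2$. The function $\bar r_2$ vanishes at every state sampled before the previous batch. Hence $Q(1)\le B/N_1+\beta/\sqrt{N_1}\le1/4$ once $N_1\ge K/32$, and the difference is then at most $-1/4$.

If $N_1\ge K/32$ after $\lfloor K/8\rfloor$ episodes, the log-odds are nonpositive from episode $3K/8+\cO(B)\le K/2$ on. Then $\sum_k\pi^k_1(2\mid x_1)\ge K/4$. Otherwise action $2$ is played at least $K/16$ times. The number of plays and $\sum_k\pi_1^k(2\mid x_1)$ have equal expectations, and their sum is always at least $K/16$. So each has expectation at least $K/32$.
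\end{proof}

\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:conc}
Let $X_1,\dots,X_n$ satisfy $|X_j|\le R$, with $X_j$ measurable with respect to $\cF_{j+D}$ for an integer $D\ge1$. Let $\bar X_j=\E[X_j\mid\cF_j]$. If $\alpha>0$ and $\alpha DR\le1/2$, then with probability at least $1-\delta'$,
\[
\sum_j(\bar X_j-X_j)\le\alpha D\sum_jX_j^2+\frac{\log(1/\delta')}\alpha.
\]
If moreover $X_j\ge0$, then with probability at least $1-2\delta'$, each of $\sum_jX_j$ and $\sum_j\bar X_j$ is at most twice the other plus $4DR\log(1/\delta')$.
\end{lemma}
\begin{proof}
Let $U_j=\alpha D(\bar X_j-X_j)-(\alpha DX_j)^2$. Since $e^{-y-y^2}\le1-y$ for $|y|\le1/2$, we have $\E[e^{U_j}\mid\cF_j]\le e^{\alpha D\bar X_j}(1-\alpha D\bar X_j)\le1$. So $\E\exp(\sum U_j)\le1$ when $j$ ranges over one residue class modulo $D$. By convexity, $\E\exp(\sum_jU_j/D)\le1$, and Markov's inequality gives the first claim. For the second, apply the first to $\pm X_j$ with $\alpha=1/(2DR)$.
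\end{proof}

\begin{lemma}\label{lem:std}
Let $\|\phi_t\|_2\le1$ and $\Lambda_t=I+\sum_{i<t}\phi_i\phi_i^\top$.
\begin{enumerate}
\item[(a)] If $X_t$ are martingale differences with $|X_t|\le2$, and $0<\alpha\le1/2$, then with probability at least $1-\delta'$, $\sum_tX_t\le\alpha\sum_t\E[X_t^2\mid\text{past}]+\log(1/\delta')/\alpha$.
\item[(b)] $\sum_{t\le n}\|\phi_t\|^2_{\Lambda_t^{-1}}\le2d\log(1+n)$.
\item[(c)] Let $\mathcal V$ be a fixed class of functions $\mathcal S\to[0,R]$ with sup-norm $\epsilon$-covering number $\mathcal N_\epsilon$, and let $\phi_t$ be determined before the state $x'_t$ is drawn. With probability at least $1-\delta'$, all $V\in\mathcal V$ satisfy
\[
\Big\|\sum_{t\le n}\phi_t\big(V(x'_t)-\E[V(x'_t)\mid\text{past}]\big)\Big\|^2_{\Lambda_{n+1}^{-1}}\le4R^2\Big[\frac d2\log(n+1)+\log\frac{\mathcal N_\epsilon}{\delta'}\Big]+8n^2\epsilon^2.
\]
\end{enumerate}
\end{lemma}
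\begin{proof}
Part (a) is Freedman's inequality. Parts (b) and (c) are Lemmas D.2 and D.4 of \cite{jin}.
\end{proof}

\end{document}
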